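# Control Constrained Smoothing Splines: Global Convergence for Every Penalty, and Linear Cost when λ ≥ n^(−2+η)

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the computation of smoothing splines generated by a single-input linear system whose control is confined to an interval. Shen and Wang obtained global convergence of a nonsmooth Newton's method for this problem when the penalty $\lambda$ is large, the $n$ design points are dense, and the step sizes stay away from zero. We assume only the rank condition that makes the spline unique. Their shooting map is shown to be a bi-Lipschitz homeomorphism for every $\lambda>0$. We then safeguard a dual Newton's method by a compressed nonlinear model instead of a line search. The resulting deterministic method converges globally and superlinearly. For any fixed $\gamma\in(0,1]$, it finds a feasible spline with objective within a factor $1+\varepsilon$ of the optimum in $O\big((n+\lambda^{-1/2-\gamma})(1+\log(1/\varepsilon)/\log n)\big)$ operations, uniformly in the data, the design and the interval. Operations are counted in exact real arithmetic, with unit cost for integrating one spline piece or finding its zeros. When $\lambda\ge n^{-2+\eta}$ for a fixed $\eta>0$, any inverse polynomial accuracy therefore costs $O(n)$ operations, an order that cannot be improved.**

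## I. Introduction

Smoothing splines are a basic tool for recovering a function from noisy samples [19]. Given observations $y_i$ at points $t_i\in(0,1)$, the classical spline minimizes

$$\frac1n\sum_{i=1}^n\big(y_i-f(t_i)\big)^2+\lambda\int_0^1\big(f^{(\ell)}(t)\big)^2dt, \tag{1}$$

and it can be computed in $O(n)$ operations. Regarding $f^{(\ell)}$ as the input of a linear system leads to control theoretic splines [5]. Shape restrictions such as monotonicity ($\ell=1$) and convexity ($\ell=2$) then become control constraints, and the optimality conditions become nonsmooth. It is natural to ask whether the cost can remain linear in $n$.

Shen and Wang [16] reduced these conditions to an equation $H(z)=0$ for the initial state and applied Pang's Newton's method [14]. Their convergence result requires $\lambda$ to exceed a constant determined by the system, the design gaps to be $O(1/n)$, $n$ to be large, and the step sizes to be bounded away from zero. The first requirement excludes the usual statistical choice $\lambda\asymp n^{-2\ell/(2\ell+1)}$ [13], [19]. Shen and Lebair [15] developed this approach further with a modified line search algorithm.

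A second line of work uses dual variables. For convex cubic splines, a Newton-type method was proposed in [6], and Dontchev, Qi and Qi [4] proved global and quadratic convergence of a damped method. For control problems, dual Newton's methods were globalized by Hinze and Vierling [9] and by Wachsmuth [18], who proves global and superlinear convergence for every positive penalty; see also [12] for a recent Riccati-based semismooth method. Convergence of some method for every $\lambda$ is thus known, but these results do not give a linear operation count. Accelerated gradient descent on the dual costs $O(n(1+\lambda^{-1/2})\log(1/\varepsilon))$. Interior point methods solve finite linear programs of small treewidth in nearly linear time [3], with randomization and logarithmic factors.

This paper makes two contributions, both under the rank condition of [16] alone. First, the conditions on $\lambda$, $n$ and the design gaps are removed from the result of [16]. Second, and mainly, we give a different Newton's method that needs no step size condition either, and that reaches relative accuracy $\varepsilon$ in

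$$O\Big(\big(n+\lambda^{-1/2-\gamma}\big)\Big(1+\frac{\log(1/\varepsilon)}{\log n}\Big)\Big) \tag{2}$$

operations for any fixed $\gamma\in(0,1]$, in the exact arithmetic model of Section IV-A. If $\lambda\ge n^{-2+\eta}$, each iteration costs $O(n)$ and divides the error by a power of $n$, from any starting point and without any nondegeneracy assumption. To our knowledge this is the first worst-case linear bound at inverse polynomial accuracy, even for convex cubic splines.

Several ideas are borrowed. Repeated approximate solution of a residual problem is iterative refinement [1]. It is combined with sparsification in [11], under a superlinear growth condition on the Bregman divergence that fails here. Geometric rounding is standard for coresets [8]. Our inner solver applies Tseng's splitting [17] recursively, in the spirit of multilevel preconditioning [2]. Finally, Hannah et al. [7] obtain a dependence on $\varepsilon$ like that in (2) for randomized finite-sum minimization with condition number well below $n$. Our method is deterministic, and its cost stays linear for condition numbers up to nearly $n^2$.

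Section II fixes the model. Section III treats the dual and shooting forms of the optimality conditions. Section IV constructs the algorithm and proves the main result, Theorem 4.1.

## II. Problem Formulation

Let $n\ge2$, $0<t_1<\dots<t_n<1$, $y\in\mathbb R^n$, $A\in\mathbb R^{\ell\times\ell}$ and $b,c\in\mathbb R^\ell$. Let $\Omega$ be a closed interval, possibly unbounded, with more than one point. As in [16], the spline $f=c^Tx$ minimizes

$$\sum_{i=1}^n\big(y_i-f(t_i)\big)^2+\alpha\int_0^1u^2dt,\qquad \alpha=n\lambda>0, \tag{3}$$

over $z=x(0)$ and $u\in L_2[0,1]$, subject to $\dot x=Ax+bu$ and $u(t)\in\Omega$.

*Example 2.1:* For a chain of $\ell$ integrators, (3) is $n$ times (1). The choice $\Omega=\mathbb R_+$ imposes $f^{(\ell)}\ge0$, and a bounded $\Omega$ imposes two-sided derivative bounds.

We use the scaled control $v=\sqrt\lambda\,u$. Let $\mu_1<\mu_2$ be the endpoints of $\sqrt\lambda\,\Omega$, and let $\Pi$ be the projection onto this interval. The data space $\mathbb R^n$ carries the inner product $\langle r,r'\rangle=\frac1n\sum r_ir_i'$. Its norm and the $L_2$ norm are both written $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm on $\mathbb R^\ell$. Put

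$$\beta(t)=\lambda^{-1/2}e^{-At}b,\quad c_i=e^{A^Tt_i}c,\quad (Ez)_i=c_i^Tz,\quad (Sv)_i=c_i^T\!\int_0^{t_i}\!\beta v\,dt .$$

The fitted values are $Ez+Sv$, and (3) equals $2n$ times

$$J(v,z)=\tfrac12\|y-Ez-Sv\|^2+\tfrac12\|v\|^2 .$$

Throughout we assume the rank condition of [16]:

$$\mathbf H:\qquad \operatorname{rank}E=\ell .$$

It is clearly necessary for uniqueness of $z$. Let $Q$ be the orthogonal projection onto $\mathcal R=\ker E^*$, and define

$$\kappa=1+\lambda^{-1/2}(1+|c|)(1+\|A\|)e^{\|A\|}|b|,\qquad L=1+\kappa^2 .$$

Then $\kappa$ bounds $|\beta|$, $|c_i^T\beta|$ and $|c_i^T\dot\beta|$ on $[0,1]$. Since $(S^*r)(t)=\frac1n\sum_{t_i>t}r_ic_i^T\beta(t)$, we have

$$\|S^*r\|_\infty\le\kappa\|r\|,\qquad \|Sv\|\le\kappa\|v\|_{L_1}. \tag{4}$$

## III. Optimality Conditions for an Arbitrary Penalty

### A. Characterization via the dual problem

We recall the standard duality (cf. [9], [18]), adapted to a free initial state. Let $\phi(a)=\max\{aw-w^2/2:w\in\sqrt\lambda\,\Omega\}$, so that $\phi'=\Pi$. For $r\in\mathcal R$ define

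$$\Psi(r)=\tfrac12\|r\|^2-\langle y,r\rangle+\int_0^1\phi(S^*r)\,dt,$$

$$v_r=\Pi(S^*r),\qquad z_r=(E^*E)^{-1}E^*(y-Sv_r).$$

The function $\Psi$ is 1-strongly convex on $\mathcal R$, and its gradient $F(r)=r-Q(y-Sv_r)$ is $L$-Lipschitz. Let $r^*$ be its minimizer and $\Gamma=\Psi-\Psi(r^*)$. Then

$$\tfrac12\|r-r^*\|^2\le\Gamma(r)\le\tfrac L2\|r-r^*\|^2,\qquad \|F(r)\|^2\le2L\,\Gamma(r). \tag{5}$$

*Proposition 3.1:* The unique optimal pair is $(v^*,z^*)=(v_{r^*},z_{r^*})$. Its value $J^*$ satisfies $\Gamma(0)\le J^*$, and for all $r\in\mathcal R$,

$$\tfrac12\|E(z_r-z^*)+S(v_r-v^*)\|^2+\tfrac12\|v_r-v^*\|^2\le J(v_r,z_r)-J^*\le\tfrac12\|F(r)\|^2. \tag{6}$$

*Proof:* For feasible $(v,z)$ and $r\in\mathcal R$, expanding the square gives

$$J(v,z)+\Psi(r)=\tfrac12\|y-Ez-Sv-r\|^2+\int_0^1\big[\phi(S^*r)-vS^*r+\tfrac12v^2\big]dt .$$

The integrand is at least $\frac12(v-v_r)^2$ and vanishes for $v=v_r$. Hence $J(v_r,z_r)+\Psi(r)=\frac12\|F(r)\|^2$. Taking $r=r^*$ in these two identities gives optimality, $J^*=-\Psi(r^*)$, the left inequality in (6), and uniqueness under $\mathbf H$. The right inequality follows from $\Psi(r^*)\le\Psi(r)$. Finally, $\Gamma(0)=\phi(0)+J^*\le J^*$. ■

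### B. Characterization via the initial state

For $z\in\mathbb R^\ell$, solve forward in time

$$\xi(0)=z,\quad \dot\xi=\beta v,\quad v=\Pi(\beta^Tp),\quad p(t)=\frac1n\sum_{t_i\le t}\big(c_i^T\xi(t_i)-y_i\big)c_i,$$

and put $H(z)=p(1)$. Up to the factor $n$, this is the shooting map $H_{y,n}$ of [16]. It is Lipschitz and directionally differentiable, by induction over the design intervals [16, Lemma 4.1]. If $H(z)=0$, the residual $r=y-Ez-Sv$ lies in $\mathcal R$ and $\beta^Tp=S^*r$. Thus $F(r)=0$ and $z=z^*$.

*Theorem 3.1:* Assume $\mathbf H$, and let $\nu>0$ be the smallest singular value of $E$. For every $\lambda>0$,

$$|H(z)-H(z')|\ge\frac{\nu^2}{(1+\nu)L}\,|z-z'|\qquad\forall\,z,z'. \tag{7}$$

The map $H$ and all its directional derivatives $H'(z;\cdot)$ are bi-Lipschitz homeomorphisms of $\mathbb R^\ell$.

*Proof:* Denote differences between the two trajectories by a bar, and put $\bar f=E\bar z+S\bar v$. The function $\bar p^T\bar\xi$ starts at zero and jumps by $\bar f_i^2/n$ at $t_i$. Elsewhere its derivative is $(\beta^T\bar p)\bar v\ge\bar v^2$, because $\Pi$ is nondecreasing and 1-Lipschitz. Therefore

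$$\bar p(1)^T\bar\xi(1)\ge R^2:=\|\bar f\|^2+\|\bar v\|^2 .$$

Also $\nu|\bar z|\le\|\bar f\|+\kappa\|\bar v\|\le\sqrt L\,R$, and $|\bar\xi(1)|\le|\bar z|+\kappa\|\bar v\|\le(1+\nu^{-1})\sqrt L\,R$. Together these give (7).

Both Lipschitz bounds pass to $H'(z;\cdot)$ through difference quotients. A continuous self-map of $\mathbb R^\ell$ satisfying (7) has closed range. Its range is also open by invariance of domain, so the map is onto. ■

*Corollary 3.1:* Under $\mathbf H$, Newton's method with line search [16, Algorithm 1] is well defined for every $\lambda>0$, and the level sets of $|H|$ are bounded. The iterates converge to $z^*$ whenever the step sizes $s_k$ satisfy $\sum s_k=\infty$.

*Proof:* By Theorem 3.1, the level sets are bounded and $H(z)+H'(z;d)=0$ has a unique solution. Along it, $|H|^2$ has derivative $-2|H(z)|^2$. The Armijo search with parameter $\sigma_0\in(0,\frac12)$ therefore terminates and gives $|H(z^{k+1})|^2\le(1-2\sigma_0s_k)|H(z^k)|^2$. Now apply (7). ■

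## IV. Computation of the Splines

Corollary 3.1 still has a step size hypothesis and gives no operation count. We now construct a method for $F(r)=0$ that has neither defect. It replaces the problem for the correction $r^*-r$ by a small nonlinear model, which a multilevel recursion then solves.

### A. Spline pieces and the cost model

Let $\mathcal E$ be the span of the constants and the entries of $e^{-At}$. On each of the $n+1$ intervals cut out by the design points, $S^*r$ agrees with a member of $\mathcal E$.

An *operation* is an exact real arithmetic operation, a comparison, an array access, or an evaluation of floor, $\exp$ or $\log$. We also count as one operation each of the following tasks on a subinterval of $[0,1]$: evaluating a member of $\mathcal E$, listing its zeros, and integrating a product of two members. The same tasks are used to evaluate $H$, which takes $O(n)$ operations. For the monotone and convex splines of Example 2.1, $\mathcal E$ consists of affine functions and these tasks are rational computations.

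*Lemma 4.1:* There is $C_0\ge1$, depending only on $A$, such that the following hold for every nonzero $d\in\mathcal E$ and every interval $T\subseteq[0,1]$.

(1) The function $d$ has at most $C_0$ zeros in $T$, and for $\tau>0$,
$$|\{t\in T:|d(t)|\le\tau\}|\le C_0|T|\big(\tau/\sup\nolimits_T|d|\big)^{1/\ell}.$$

(2) Suppose $|T|\le1/C_0$ and $d$ is positive and monotone on $T$. Let the *profile* $\psi$ be the nondecreasing function obtained by composing $d$ with an affine map of $[0,1]$ onto $T$, and let $a_k=\psi^{(k)}(0)/k!$. Then for $s\in[0,1]$,

$$\sum_{k=0}^\ell|a_k|s^k\le C_0\psi(s),\quad \Big|\psi(s)-\sum_{k=0}^\ell a_ks^k\Big|\le C_0|T|\psi(s),\quad \psi(1)\le C_0\int_0^1\psi. \tag{8}$$

*Proof:* Below, $C$ denotes constants depending only on $A$. In both parts, let $\psi$ be $d$ rescaled to $[0,1]$, and put $j(s)=\max_{k\le\ell}|\psi^{(k)}(s)|$. By the Cayley–Hamilton theorem, all members of $\mathcal E$ solve one linear differential equation of order $\ell+1$ with constant coefficients. Hence $|\psi^{(\ell+1)}|\le C|T|j$, and Gronwall's inequality gives $j(s)\le Cj(s')$ for all $s,s'$.

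(1) Each $\psi^{(k)}$ with $k\le\ell$ is thus $Cj(0)$-Lipschitz. So $[0,1]$ splits into at most $C$ intervals, on each of which $|\psi^{(k)}|\ge\sup|\psi|/C$ for some $k\le\ell$. Rolle's theorem allows at most $k$ zeros on such an interval. For $k=0$ the sublevel estimate is immediate. For $k\ge1$, suppose the sublevel set has measure $\rho>0$ there, and choose $k+1$ of its points at mutual distances at least $\rho/(2k)$. Their divided difference gives $\sup|\psi|\le C\tau\rho^{-k}\le C\tau\rho^{-\ell}$.

(2) Put $\pi(s)=\sum a_ks^k$ and $\bar\pi(s)=\sum|a_k|s^k$. Taylor's theorem gives
$$|\psi(s)-\pi(s)|\le C|T|j(0)s^{\ell+1}\le C|T|\bar\pi(s).$$
By equivalence of norms on polynomials of degree at most $\ell$,
$$\bar\pi(s)\le C\int_0^1|\pi(ss')|\,ds'\le C\int_0^1\psi(ss')\,ds'+C|T|\bar\pi(s).$$
For small $|T|$ the last term is absorbed, so $\bar\pi(s)\le C\int_0^1\psi(ss')ds'\le C\psi(s)$. This yields the first two inequalities in (8). Taking $s=1$ and using $\psi(1)\le C\bar\pi(1)$ yields the third. ■

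### B. Block models

For an integer $N\ge1$, cut $[0,1]$ at the points $j/N$ and $t_{\lceil jn/N\rceil}$, $1\le j\le N$. This produces at most $2N$ *blocks*. Each has length at most $1/N$ and at most $n/N$ design points in its interior. Let $P_N$ denote averaging over blocks, and let $\mathcal V_N$ be its range. The partition for a multiple of $N$ refines the partition for $N$.

A *response* $\theta$ assigns to each block $I$ a continuous nondecreasing function $\theta_I$ with $\theta_I(0)=0$. It acts blockwise on $\mathcal V_N$, and one *evaluation* of $\theta$ means one value on every block. Given $h\in\mathcal R$ and a positive multiple $U$ of $QSP_N$, define the *block model*

$$G_\theta(\delta)=\langle h,\delta\rangle+\tfrac12\|\delta\|^2+\sum_I|I|\int_0^{(U^*\delta)_I}\theta_I(a)\,da,\qquad\delta\in\mathcal R .$$

Its gradient is $h+\delta+U\theta(U^*\delta)$. The model at a point $r\in\mathcal R$ is given by $\sigma=S^*r$ and

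$$h=F(r),\quad U=QSP_N,\quad \theta_I(a)=\frac1{|I|}\int_I\big[\Pi(\sigma(t)+a)-\Pi(\sigma(t))\big]dt. \tag{9}$$

We compare it with $g(\delta)=\Psi(r+\delta)-\Psi(r)$ by slightly shrinking the argument.

*Lemma 4.2:* For all $\delta\in\mathcal R$,

$$\|S^*\delta-P_NS^*\delta\|\le2\kappa\|\delta\|/N. \tag{10}$$

If $0<\zeta\le1$ and $N\ge3\kappa/\zeta$, then the model (9) satisfies

$$g\Big(\frac\delta{1+\zeta}\Big)\le\frac{G_\theta(\delta)}{1+\zeta},\qquad G_\theta\Big(\frac\delta{1+\zeta}\Big)\le\frac{g(\delta)}{1+\zeta}. \tag{11}$$

*Proof:* The function $S^*\delta$ has slope at most $\kappa\|\delta\|$ between design points and jumps by at most $\kappa|\delta_i|/n$ at $t_i$. By the Cauchy–Schwarz inequality, its oscillation inside a block $I$ is at most
$$\frac{\kappa\|\delta\|}N+\frac\kappa{\sqrt N}\Big(\frac1n\sum_{t_i\in\operatorname{int}I}\delta_i^2\Big)^{1/2}.$$
Taking the $L_2$ norm of each term and using $|I|\le1/N$ gives (10).

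Let $D_t(a)=\phi(\sigma(t)+a)-\phi(\sigma(t))-\Pi(\sigma(t))a$. This function is convex and at most $a^2/2$. We have $g(\delta)=\langle h,\delta\rangle+\frac12\|\delta\|^2+\int D_t(S^*\delta)dt$, and $G_\theta$ is the same expression with $P_NS^*\delta$ in place of $S^*\delta$. Convexity gives

$$(1+\zeta)D_t\Big(\frac a{1+\zeta}\Big)\le D_t(a')+\zeta D_t\Big(\frac{a-a'}\zeta\Big)\le D_t(a')+\frac{(a-a')^2}{2\zeta}.$$

Take $a,a'$ to be $S^*\delta$ and $P_NS^*\delta$, in either order. By (10), the last term integrates to at most $\frac{2\zeta}9\|\delta\|^2$. The same rescaling lowers the quadratic term by $\frac\zeta{2(1+\zeta)}\|\delta\|^2\ge\frac\zeta4\|\delta\|^2$ and leaves the linear term unchanged. ■

The next lemma shows that a relative error in the *argument* of a response is not amplified by the condition number.

*Lemma 4.3:* Let two block models share $h$ and $U$, and suppose $\|U^*\delta\|_\infty\le W$ whenever $\|\delta\|\le2\|h\|$. Let $\omega\ge1$ and $\Delta\ge0$, and suppose that for all $I$ and $|a|\le W/\omega$,

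$$|\theta_I(a)|\le|\tilde\theta_I(\omega a)|+\Delta,\qquad|\tilde\theta_I(a)|\le|\theta_I(\omega a)|+\Delta. \tag{12}$$

If $G_{\tilde\theta}(\delta)\le(1-\varepsilon)\min G_{\tilde\theta}$ with $0\le\varepsilon\le1$, then
$$G_\theta(\delta/\omega)\le(1-\varepsilon)\,\omega^{-2}\min G_\theta+2W\Delta .$$

*Proof:* Both models are at least $\frac12\|\cdot\|^2-\|h\|\|\cdot\|$ and vanish at zero. Hence their minimizers and the given $\delta$ lie in the ball of radius $2\|h\|$. For $\delta'$ in this ball, integrating (12) gives $G_\theta(\delta'/\omega)\le G_{\tilde\theta}(\delta')/\omega+W\Delta$, and likewise with the models exchanged. The exchanged inequality gives $\min G_{\tilde\theta}\le\omega^{-1}\min G_\theta+W\Delta$. Now use the first inequality at $\delta$. ■

### C. Compression of the response

Evaluating the response (9) involves all $n$ spline pieces. We reduce this cost by merging pieces of nearly equal shape. The merging must preserve certain integrals exactly, because an error in the level at which a response saturates cannot be corrected by rescaling its argument.

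*Proposition 4.1:* There are $\zeta_0\in(0,\frac12]$ and $C_1>0$, depending only on $A$, with the following property. Let $0<\zeta\le\zeta_0$, $N\ge1/\zeta$ and $0<\Delta<W$, and put
$$K=\Big(\zeta^{-1}\log\frac W{\zeta\Delta}\Big)^{\ell+1}.$$
For $\theta$ in (9), one can construct in $O(n+NK)$ operations a 2-Lipschitz response $\tilde\theta$ that satisfies (12) with $\omega=1+C_1\zeta$. Each evaluation of $\tilde\theta$ costs $O(NK)$ operations.

*Proof:* We treat $a\ge0$. Negative arguments are handled by the same construction after reflecting $\sigma$ and $\Omega$.

*Step 1: clipping.* The integrand in (9) vanishes where $\sigma\ge\mu_2$. Elsewhere it equals $\Phi(a,d(t))$, with one of two types:

- Type 1, where $\mu_1\le\sigma<\mu_2$: here $d=\mu_2-\sigma\in(0,\infty]$ and $\Phi(a,d)=\min(a,d)$.
- Type 2, where $\sigma<\mu_1$: here $d=\mu_1-\sigma$ and $\Phi(a,d)=\min((a-d)_+,\mu_2-\mu_1)$.

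Replace $d$ by $\hat d=\min(\max(d,\Delta),W)$, and call the resulting response $\hat\theta$. Then $|\theta_I-\hat\theta_I|\le\Delta$ on $[0,W]$. It therefore suffices to achieve

$$\hat\theta_I(a)\le\tilde\theta_I(\omega a),\qquad\tilde\theta_I(a)\le\hat\theta_I(\omega a)\qquad\forall\,a\ge0. \tag{13}$$

Cut the blocks at the design points and at the isolated zeros of $\dot\sigma$. Cut them also at the isolated points where $\sigma$ equals $\mu_i$, $\mu_i-\Delta$ or $\mu_i-W$. By Lemma 4.1(1), this gives $O(n+N)$ pieces. On each contributing piece $T$ the type is fixed, $|T|\le\zeta$, and $\hat d$ is a monotone member of $\mathcal E$ with values in $[\Delta,W]$. If $\psi$ is its profile, the piece contributes $|T|\int_0^1\Phi(a,\psi)$ to $|I|\hat\theta_I(a)$.

*Step 2: labels.* Label each coefficient $a_k$ of $\psi$, $0\le k\le\ell$, by $0$ if $|a_k|<\zeta\Delta$. Otherwise label it by the pair
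$$\Big(\operatorname{sign}a_k,\ \Big\lfloor\zeta^{-1}\log\frac{|a_k|}{\zeta\Delta}\Big\rfloor\Big).$$
A *class* consists of the pieces with the same block, type and labels. Since $|a_k|\le C_0W$ by (8), there are $O(K)$ possible classes per block. Direct addressing sorts the pieces into classes in $O(n+NK)$ operations.

Two profiles $\psi,\tilde\psi$ in one class have coefficients with $|a_k-\tilde a_k|\le2\zeta(|a_k|+\Delta)$. From (8) and $\psi\ge\Delta$,
$$|\psi-\tilde\psi|\le2\zeta(C_0+\ell+1)\psi+C_0\zeta(\psi+\tilde\psi).$$
For small $\zeta_0$, it follows that $\omega_0^{-1}\le\psi/\tilde\psi\le\omega_0$, where $\omega_0=1+O(\zeta)\le2$.

*Step 3: merging.* Choose one profile $\tilde\psi$ in each class. Define $\tilde\theta$ by replacing the contribution of each piece with $w_T|T|\int_0^1\Phi(a,\tilde\psi)$, where
$$w_T=\textstyle\int\psi\big/\!\int\tilde\psi\quad\text{for type 1},\qquad w_T=1\quad\text{for type 2}.$$
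Since $w_T\le2$, the response $\tilde\theta$ is 2-Lipschitz. Once the numbers $w_T|T|$ are summed within classes, an evaluation needs one integral per class.

It remains to check (13) piece by piece. For type 2 it follows from $(a-\psi)_+\le(\omega_0a-\tilde\psi)_+$ and the symmetric inequality.

For type 1, let $\psi_1,\psi_2$ be $\psi$ and $w_T\tilde\psi$, in either order. They have the same integral $M$, and both are at most $C_0M$ by (8). Moreover $|\psi_1-\psi_2|\le\eta_0\min(\psi_1,\psi_2)$ with $\eta_0=\omega_0^2-1$. We may assume $4C_0\eta_0\le1$. We claim that

$$\int\min(a,\psi_2)\le\int\min(a',\psi_1),\qquad a'=(1+4C_0\eta_0)a. \tag{14}$$

If $a\ge M/4$, then $\psi_1-\psi_2\le\eta_0C_0M\le a'-a$. Hence $\int(\psi_1-a')_+\le\int(\psi_2-a)_+$, and subtracting both sides from $M$ gives (14).

If $a<M/4$, then $a'<M/2$, so $\{\psi_1>a'\}$ has measure at least $1/(2C_0)$. Hence
$$\int\min(a',\psi_1)\ge\int\min(a,\psi_1)+2\eta_0a\ge\int\min(a,\psi_2).$$

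Finally, $w_T\min(a,\tilde\psi)=\min(w_Ta,w_T\tilde\psi)$ and $\omega_0^{-1}\le w_T\le\omega_0$. Thus (14) gives (13) for any $\omega\ge\omega_0(1+4C_0\eta_0)=1+O(\zeta)$. ■

### D. Multilevel solution of block models

Fix integers $m\ge1$ and $B\ge2$. Constants in this subsection may depend on $m$. For $0\le k\le m$ put
$$U_k=\kappa^{-1}B^kQSP_{B^k},\qquad L_k=1+B^{2k}.$$
By (4), (10) and the nesting of the partitions,

$$\|U_k^*\delta\|_\infty\le B^k\|\delta\|,\qquad\|U_k-BU_{k-1}\|\le2B\quad(k\ge1). \tag{15}$$

A *level $k$ model* is a block model with $U=U_k$ and a 1-Lipschitz response. Its gradient is $L_k$-Lipschitz, so its minimum is at most $-\|h\|^2/(2L_k)$.

*Proposition 4.2:* For a level $m$ model and $0<\varepsilon\le\frac12$, a point with $G_\theta(\delta)\le(1-\varepsilon)\min G_\theta$ can be found with $O(\log B\,\log(1/\varepsilon))$ evaluations of $\theta$ and
$$O\big(n+B^{m+1}(\log B)^{2m+2}\log(1/\varepsilon)\big)$$
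further operations.

*Proof:* *Step 1: storage.* Let $h_0$ be the given linear term. At level $k$, every vector of $\mathcal R$ used below has the form $\delta=ah_0+QSv$ with $v\in\mathcal V_{B^k}$, and we store $(a,v)$. We show that, after $O(n+B^m)$ preprocessing, $P_{B^k}S^*\delta$ and $\|\delta\|$ cost $O(B^k)$ operations.

For $t_i$ in a block $I=[s,s')$, put $g_i=(c_i,\,c_i^T\int_s^{t_i}\beta)\in\mathbb R^{\ell+1}$. For $r\in\mathbb R^n$, the moments $\frac1n\sum_{t_i\in I}r_ig_i$ determine $E^*r$ and $P_{B^k}S^*r$ through one backward cumulative sum over the blocks. If $r=Ez+Sv$, then $r_i=g_i^T(z+\int_0^s\beta v,\ v_I)$. Its moments therefore follow from one forward sum and the precomputed matrices $\frac1n\sum_{t_i\in I}g_ig_i^T$. This applies first to $Sv$, and then to $QSv=Ez+Sv$ with $z=-(E^*E)^{-1}E^*Sv$. Precomputing $\|h_0\|$ and $P_{B^k}S^*h_0$ completes the claim. The final answer is expanded in $O(n+B^m)$ operations.

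We now prove by induction that level $k$ requires $O(\log B\log(1/\varepsilon))$ evaluations and $O(B^{k+1}(\log B)^{2k+2}\log(1/\varepsilon))$ operations. For $k=0$, gradient descent suffices because $L_0=2$. Let $k\ge1$.

*Step 2: tabulation.* Moving the origin to the current point and subtracting the current value turns a level $k$ model into another one. It therefore suffices to perform $O(\log(1/\varepsilon))$ rounds, each of which finds a point with value at most $\frac1{16}\min G_\theta$.

We may assume $h\ne0$. Put $W=2B^k\|h\|$ and $\Delta=2^{-i}W$, where $i=O(\log B)$ is chosen so that $2W\Delta\le\|h\|^2/(32L_k)$. Let $\tilde\theta$ interpolate $\theta$ linearly at $0,\pm\Delta,\pm2\Delta,\pm4\Delta,\dots,\pm W$, and extend it by constants. This takes $O(\log B)$ evaluations, and $\tilde\theta$ is 1-Lipschitz.

Condition (12) holds with $\omega=2$. Indeed, both responses are at most $\Delta$ in modulus for $|a|\le\Delta$, and otherwise a node lies between $a$ and $2a$. Let $\delta^*$ minimize $G_{\tilde\theta}$. Any $\delta$ with

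$$\|\delta-\delta^*\|\le\|h\|/(2L_k) \tag{16}$$

satisfies $G_{\tilde\theta}(\delta)\le\frac12\min G_{\tilde\theta}$. Lemma 4.3 then gives $G_\theta(\delta/2)\le\frac1{16}\min G_\theta$. It remains to achieve (16).

*Step 3: splitting.* Put $R=U_k-BU_{k-1}$, and define on $\mathcal R\times\mathcal V_{B^k}$
$$\mathcal M(\delta,v)=\big(\delta+BU_{k-1}v,\ \tilde\theta^{-1}(v)-BU_{k-1}^*\delta\big),\qquad\mathcal K(\delta,v)=(Rv,-R^*\delta).$$
The set-valued map $\mathcal M$ is 1-strongly monotone, and $0\in\mathcal M(0)$. The map $\mathcal K$ is skew, with norm at most $2B$ by (15). The point $w^*=(\delta^*,\tilde\theta(U_k^*\delta^*))$ solves $0\in(h,0)+\mathcal Mw+\mathcal Kw$, so $\|w^*\|\le\|h\|$.

With $\rho=1/(4B)$, Tseng's step [17] is
$$\bar w=(\mathrm{Id}+\rho\mathcal M)^{-1}\big(w-\rho\mathcal Kw-\rho(h,0)\big),\qquad w^+=\bar w+\rho\mathcal K(w-\bar w).$$
Since $(w-w^+)/\rho\in(h,0)+(\mathcal M+\mathcal K)\bar w$, we have $\langle w-w^+,\bar w-w^*\rangle\ge\rho\|\bar w-w^*\|^2$. Also $\|w^+-\bar w\|\le\frac12\|w-\bar w\|$. Expanding the inner product gives

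$$\|w^+-w^*\|^2\le\|w-w^*\|^2-\tfrac34\|w-\bar w\|^2-2\rho\|\bar w-w^*\|^2\le(1-\rho)\|w-w^*\|^2. \tag{17}$$

*Step 4: the resolvent is a level $k-1$ problem.* Let $(\delta_0,v_0)$ be the argument of the resolvent. Put $\Lambda=(\mathrm{Id}+\rho\tilde\theta^{-1})^{-1}$, whose graph on a block $I$ is $\{(\tilde\theta_I(a)+\rho a,\tilde\theta_I(a)):a\in\mathbb R\}$. On each block it is everywhere defined, nondecreasing, 1-Lipschitz and piecewise linear with $O(\log B)$ pieces. The point $\bar w=(\bar\delta,\bar v)$ is characterized by
$$\bar v=\Lambda\big(v_0+\tfrac14U_{k-1}^*\bar\delta\big),\qquad(1+\rho)\bar\delta+\tfrac14U_{k-1}\bar v=\delta_0 .$$
For $\delta'=\bar\delta-\delta_0/(1+\rho)$ this becomes $\delta'+U_{k-1}\vartheta(U_{k-1}^*\delta')=0$, where
$$\vartheta(a)=\frac1{4(1+\rho)}P_{B^{k-1}}\Lambda\Big(v_0+\frac{U_{k-1}^*\delta_0}{4(1+\rho)}+\frac a4\Big),\qquad a\in\mathcal V_{B^{k-1}}.$$
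Thus $\delta'$ is the minimizer of the level $k-1$ model with linear term $U_{k-1}\vartheta(0)$ and response $\vartheta-\vartheta(0)$. One evaluation of this response costs $O(B^k\log B)$.

*Step 5: accuracy and cost.* Suppose $\|w-w^*\|\le\|h\|$, as holds for $w=0$. Then $(\delta_0,v_0)$ and $\bar w$ have norm at most $4\|h\|$, so $\|\delta'\|\le8\|h\|$. Solving the lower model with tolerance $\varepsilon'$ gives $\delta'$ with error at most $\sqrt{\varepsilon'L_k}\,\|\delta'\|$. The resulting error in $w^+$ is $O(B^{2k}\sqrt{\varepsilon'}\|h\|)$.

Choose $\varepsilon'$, with $\log(1/\varepsilon')=O(\log B)$, so that this error is at most $\rho\|h\|/(8L_k)$. By (17), the computed iterates starting from $w_0=0$ obey
$$\|w_{j+1}-w^*\|\le(1-\rho/2)\|w_j-w^*\|+\rho\|h\|/(8L_k).$$
They stay within $\|h\|$ of $w^*$ and reach (16) after $O(B\log B)$ steps. By the induction hypothesis, each step costs $O(B^k(\log B)^3+B^k(\log B)^{2k+1})$. One round thus costs $O(B^{k+1}(\log B)^{2k+2})$, as required. ■

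### E. Convergence analysis

At each iteration the algorithm compares a model step with an ordinary semismooth Newton step.

---

**Algorithm 1** Newton's Method with a Compressed Model

Choose $q\in(0,\frac12]$, $\gamma\in(0,1]$ and $r^0\in\mathcal R$. Set
$$\zeta=q\min\Big\{\zeta_0,\frac1{4+2C_1}\Big\},\quad\omega=1+C_1\zeta,\quad m=\lceil2/\gamma\rceil,\quad B=\big\lceil(3\kappa/\zeta)^{1/m}\big\rceil,\quad N=B^m.$$

For $k=0,1,\dots$, with $r=r^k$ and $h=F(r)$:

1. Stop if $h=0$.
2. Compress (9) by Proposition 4.1, with $W=2\kappa\|h\|$ and $\Delta=\zeta W/(16L^2)$.
3. Find $\delta$ with $G_{\tilde\theta}(\delta)\le(1-\zeta)\min G_{\tilde\theta}$ by Proposition 4.2. Put $r'=r+\delta/((1+\zeta)\omega)$.
4. Put $r''=r-(\mathrm{Id}+QS\chi S^*)^{-1}h$, where $\chi$ is the indicator of $\{\mu_1<S^*r\le\mu_2\}$ and the inverse is taken on $\mathcal R$.
5. Let $r^{k+1}$ be whichever of $r'$, $r''$ has the smaller value of $\Psi$.

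---

*Theorem 4.1:* Assume $\mathbf H$. For every $\lambda>0$, every $y$ and $\Omega$, and every starting point $r^0\in\mathcal R$, Algorithm 1 has the following properties. The constants in $O(\cdot)$ depend only on $(A,b,c)$ and $\gamma$.

(1) $\Gamma(r^{k+1})\le q\,\Gamma(r^k)$ for all $k$.

(2) Each iteration costs $O(n+\kappa^{1+\gamma}q^{-\ell-3})$ operations.

(3) For $0<\varepsilon\le\frac14$, the number of iterations needed for $\Gamma(r^k)\le\varepsilon\Gamma(r^0)$ is also $O\big(n(\log(2\kappa)+\log\log(1/\varepsilon))\big)$. Unless the algorithm stops at $r^*$, the iterates converge to $r^*$ with Q-order at least $1+1/\ell$.

*Proof:* (1) Write $\Gamma=\Gamma(r)$, so that $\min g=-\Gamma$. By (11), $\min G_\theta\le-\Gamma/(1+\zeta)$. By (5), $2W\Delta\le\zeta\|h\|^2/(2L)\le\zeta\Gamma$. Lemma 4.3, followed by (11), gives
$$\Psi(r')-\Psi(r)\le-\frac{(1-\zeta)\Gamma}{\omega^2(1+\zeta)^2}+\zeta\Gamma\le-\big(1-(4+2C_1)\zeta\big)\Gamma .$$
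Hence $\Gamma(r^{k+1})\le\Gamma(r')\le q\Gamma$.

(2) Evaluating $F$ or $\Psi$ costs $O(n)$, by cumulative sums and Lemma 4.1(1). Since $QSP_N=(\kappa/N)U_m$, the compressed model is a level $m$ model with the 1-Lipschitz response $a\mapsto\frac\kappa N\tilde\theta(\frac\kappa Na)$. The parameters satisfy
$$N=O(\kappa/q),\qquad B^{m+1}=O\big((\kappa/q)^{1+\gamma/2}\big),\qquad K=O\big((q^{-1}\log(\kappa/q))^{\ell+1}\big).$$
By Propositions 4.1 and 4.2, steps 2 and 3 cost $O\big(n+\kappa^{1+\gamma/2}q^{-\ell-2}\log^{O(1)}(\kappa/q)\big)$. This is within the stated bound.

For step 4, $\delta=r''-r$ is determined by the system $\delta+Ez+S\chi S^*\delta=-h$, $E^*\delta=0$, which has a unique solution $(\delta,z)$. Given $z$, run the linear sweep
$$\xi(0)=z,\quad\dot\xi=\chi\beta\beta^Tp,\quad\delta_i=-h_i-c_i^T\xi(t_i),\quad p(t)=-\frac1n\sum_{t_i\le t}\delta_ic_i .$$
Solutions of the system correspond exactly to zeros of the affine map $z\mapsto p(1)$. Thus $\ell+2$ sweeps, each of cost $O(n)$, produce $r''$.

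(3) Let $\sigma=S^*r$, $\sigma^*=S^*r^*$ and $\tau(r)=\kappa\sqrt{2\Gamma(r)}$. By (4) and (5), $\|\sigma-\sigma^*\|_\infty\le\tau:=\tau(r)$. We have
$$(\mathrm{Id}+QS\chi S^*)(r''-r^*)=QS\big[\chi(\sigma-\sigma^*)-\Pi(\sigma)+\Pi(\sigma^*)\big].$$
Write $\Pi(a)=a+(\mu_1-a)_+-(a-\mu_2)_+$, omitting infinite endpoints. An endpoint $\mu$ contributes to the bracket only where it lies between $\sigma$ and $\sigma^*$, and its contribution has modulus at most $|\sigma^*-\mu|$. The operator on the left has an inverse of norm at most 1 on $\mathcal R$. So (4) and (5) give
$$\tau(r'')\le L^{3/2}\sum_\mu\int_{\{|\sigma^*-\mu|\le\tau\}}|\sigma^*-\mu|\,dt .$$

For a design interval $T$ and a finite endpoint $\mu$, let $a=\sup_T|\sigma^*-\mu|$. The integral over $T$ vanishes if $a=0$. Otherwise, by Lemma 4.1(1), it is at most $C_0|T|\,\tau\min(a/\tau,\tau/a)^{1/\ell}$. Let $\mathcal A$ be the set of the at most $2n+2$ numbers $\log a$ with $a>0$. If $\mathcal A$ is empty, then $r''=r^*$. Otherwise put
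$$x_k=\log\tau(r^k),\qquad d_k=\operatorname{dist}(x_k,\mathcal A),\qquad Y=\log(2C_0L^{3/2}).$$
The last estimates and part (1) yield

$$x_k-x_{k+1}\ge\max\big\{\tfrac12\log2,\ d_k/\ell-Y\big\}. \tag{18}$$

Consider the indices $k$ with $\Gamma(r^{k+1})>\varepsilon\Gamma(r^0)$, and assign each to a point of $\mathcal A$ nearest to $x_k$. By (18), a given point receives $O(Y)$ indices with $d_k\le2\ell Y$. For its other indices,
$$d_k/(2\ell)\le x_k-x_{k+1}<\tfrac12\log(1/\varepsilon),$$
so $1<d_k<\ell\log(1/\varepsilon)$. Those with $d_k\in[2^i,2^{i+1})$ have $x_k$ in an interval of length $2^{i+2}$, with spacing at least $2^i/(2\ell)$. There are at most $8\ell+1$ of them. Summing over $i$ and over $\mathcal A$ proves the iteration bound.

Once $x_k<\min\mathcal A$, (18) gives $\tau(r^{k+1})\le C'\tau(r^k)^{1+1/\ell}$, where $C'$ depends on the instance. By (5), this is the asserted Q-order. ■

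*Corollary 4.1:* Assume $\mathbf H$ and fix $\gamma\in(0,1]$. For every $\lambda>0$ and $0<\varepsilon<1$, a feasible pair with $J(v,z)\le(1+\varepsilon)J^*$ can be computed deterministically within the operation count (2). In particular, fix $\eta\in(0,2]$. If $\lambda\ge n^{-2+\eta}$ and $\varepsilon$ is a fixed negative power of $n$, then $O(1)$ iterations and $O(n)$ operations suffice.

*Proof:* Take $r^0=0$, $M=n+\kappa^{1+2\gamma}$ and $q=\frac12M^{-\gamma/((1+2\gamma)(\ell+3))}$. By Theorem 4.1(2), each iteration costs $O(M)=O(n+\lambda^{-1/2-\gamma})$. By (5), Proposition 3.1 and Theorem 4.1(1),
$$J(v_{r^k},z_{r^k})-J^*\le Lq^kJ^* .$$
Since $L\le2M^2$, it suffices to take $k=O(1+\log(1/\varepsilon)/\log M)$. For the last assertion choose $\gamma=\eta/4$, so that $\lambda^{-1/2-\gamma}\le n$. ■

The computed control satisfies the constraint at every time, and (6) bounds the errors in the control and the fitted values. The order $n$ is necessary:

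*Proposition 4.3:* Assume $\mathbf H$, and let $\varepsilon\le e^{-4\|A\|}/n$. A deterministic algorithm that returns a feasible pair with $J\le(1+\varepsilon)J^*$ for all $y$ must read every $y_i$.

*Proof:* Suppose $y_i$ is not read on some input, and let $y_i\to\infty$. The output $(v,z)$ does not change, and its value is $(1+o(1))y_i^2/(2n)$. Minimizing over $z$ alone gives $J^*\le(1-\varrho+o(1))y_i^2/(2n)$, where $\varrho=\frac1nc_i^T(E^*E)^{-1}c_i$. Since $e^{-\|A\|}|c|\le|c_j|\le e^{\|A\|}|c|$ for all $j$, we have $\varrho\ge e^{-4\|A\|}/n\ge\varepsilon$. Then $(1+\varepsilon)(1-\varrho)<1$, a contradiction. ■

*Remark 4.1:* The counts above do not address rounding errors, and their constants have not been optimized. For $\lambda\le n^{-2}$ the method still converges and (2) still holds, but we do not obtain a linear bound.
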